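# A Short Proof of the Convergence Rate for Central Mean Deviation Subspaces under Explicit Moment Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Yu, Huang, Liu and Zhu estimate the span of the mean changes in $n$ independent $p$-dimensional observations by subtracting twice a pooled covariance matrix, computed on blocks of length $\beta_n$, from a Mahalanobis matrix. Their main theorem gives the Frobenius rate $\sqrt{p/n}+\sqrt p\,\beta_n/n$ for this difference and for its leading eigenvectors. We derive both rates from one elementary mean and variance calculation. We assume boundedly many changes of bounded size, target weights close to the segment proportions, covariance matrices of Frobenius norm $O(\sqrt p)$, an eigenvalue gap for the eigenvectors, and a fourth-moment condition for which $E\|\epsilon_i\|^4=O(p\beta_n)$ suffices. For Gaussian errors with comparable covariance traces and at least two blocks, the last condition is also necessary for the matrix rate. For uniformly sub-Gaussian errors, the eigenvector rate holds without it. These conditions are our own, as the original supplementary assumptions were not available to us.

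*Key words and phrases:* Change points; Dimension reduction; Moment deviation subspace; Quadratic forms.

## 1. Introduction

This note concerns dimension reduction for a high-dimensional sequence whose mean changes at unknown times. Many procedures for such data combine evidence across coordinates. Jirak [2015] took the maximum of coordinatewise CUSUM statistics; Cho and Fryzlewicz [2015] thresholded them before summing; and Wang and Samworth [2018] estimated a sparse projection direction. Zhu et al. [2025] avoided sparsity by estimating the span of all the mean differences, which they called the central mean deviation subspace. Yu et al. [2023] developed a kernel version, and Yu et al. [2025] treated functional data using successive differences.

The main result of Zhu et al. [2025] is their Theorem 2.3. It asserts that an estimated target matrix $\Delta_n$, and the matrix $B_n$ of its leading eigenvectors, both converge in Frobenius norm at the rate

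$$
\eta_n=\sqrt{\frac pn}+\frac{\sqrt p\,\beta_n}{n}.
$$

We prove both assertions under Assumptions 2.1–2.3 below. These control the changes, the segment proportions, the second and fourth moments of the errors, and the smallest nonzero eigenvalue of the target. The errors may be heteroscedastic, the dimension may diverge, and no sparsity is needed.

The simplification comes from subtracting the two matrices that form $\Delta_n$ before bounding anything. The result is a single quadratic form in the data, whose weights have zero row sums and an almost vanishing diagonal. Its mean can be read off, and its variance is controlled by two sums of orthogonal terms. The proof needs no limit theorem, truncation or concentration inequality, and no convergence result for either of the two matrices. The only named result it uses is Weyl's eigenvalue inequality.

The tools are classical. Tecuapetla-Gómez and Munk [2017] and Hao et al. [2023] studied scalar variance estimators in change point models as quadratic forms. The orthogonal decomposition goes back to Hoeffding [1948], and the benefit of removing diagonal terms in high dimensions is familiar from Chen and Qin [2010]. The moment conditions of Yu et al. [2025], written in terms of products of neighbouring errors, reflect a similar cancellation. Our eigenvector step is the argument of Yu, Wang and Samworth [2015] for their variant of the Davis–Kahan theorem, and we reproduce it in full.

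One limitation should be stated plainly. The original proof and its Assumptions S3.1–S3.4 are in a supplement that was not available to us. We therefore cannot certify that those assumptions imply ours, or compare the two proofs line by line. Instead we show that, for Gaussian errors with comparable covariance traces and $\beta_n\le n/2$, no proof of the matrix rate can dispense with our fourth-moment condition. In particular, that rate can fail for standard normal errors with $p=o(n)$, although the eigenvector rate survives.

Subsection 2.1 rewrites the estimator, and Subsection 2.2 states the main theorem. Section 3 examines the fourth-moment condition, and Section 4 concludes. All proofs are in the appended Supplementary material, where Section S1 alone proves the main theorem.

## 2. Estimation of the central mean deviation subspace

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $x^{\otimes2}=xx^\top$. All parameters may depend on $n$.

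### 2.1 The estimator as a quadratic form

Let

$$
X_i=\mu_i+\epsilon_i\in\mathbb R^p,\qquad 1\le i\le n, \tag{2.1}
$$

where the $\epsilon_i$ are independent with mean zero and covariance matrices $\Sigma_i$. The means take the values $\mu^{(1)},\dots,\mu^{(K+1)}$ on consecutive segments of lengths $n_1,\dots,n_{K+1}$, where $K\ge1$ and $\mu^{(k)}\ne\mu^{(k+1)}$. The target matrix is

$$
\Delta=\sum_{k\ne l}c_kc_l\,(\mu^{(k)}-\mu^{(l)})^{\otimes2},
$$

where the weights $c_k>0$ are the proportions $n_k/n$ or their limits.

A vector $u$ satisfies $u^\top\Delta u=0$ exactly when it is orthogonal to every $\mu^{(k)}-\mu^{(l)}$. Hence the range of $\Delta$ is the central mean deviation subspace, whose dimension is $q\le K$. Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the nonzero eigenvalues of $\Delta$, put $\lambda_{q+1}=0$, and let $B=(v_1,\dots,v_q)$ consist of corresponding orthonormal eigenvectors.

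Take an integer $\beta=\beta_n$ with $2\le\beta\le n$, and write $n=r\beta+s$ with $0\le s<\beta$. Split the indices into consecutive blocks $\mathcal S_1,\dots,\mathcal S_r$, of sizes $b_m=\beta$ for $m<r$ and $b_r=\beta+s$. Let $\hat\Sigma_m$ be the sample covariance matrix of block $m$, with divisor $b_m-1$. The estimator of Zhu et al. [2025] is

$$
\Delta_n=M_n-\frac2r\sum_{m=1}^r\hat\Sigma_m,\qquad
M_n=\frac1{n(n-1)}\sum_{i\ne j}(X_i-X_j)^{\otimes2}. \tag{2.2}
$$

For given $q$, the matrix $B_n=(\hat v_1,\dots,\hat v_q)$ consists of orthonormal eigenvectors for the largest eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_q$ of $\Delta_n$.

The matrix $2\hat\Sigma_m$ is the average of $(X_i-X_j)^{\otimes2}$ over distinct $i,j\in\mathcal S_m$. Expanding the squares in (2.2) therefore gives

$$
\Delta_n=\sum_{i,j=1}^n a_{ij}X_iX_j^\top, \tag{2.3}
$$

where, for $i\in\mathcal S_m$ and $j\ne i$,

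$$
a_{ii}=\frac2n-\frac2{rb_m},\qquad
a_{ij}=\frac{2\,I(j\in\mathcal S_m)}{rb_m(b_m-1)}-\frac2{n(n-1)}. \tag{2.4}
$$

The matrix $A=(a_{ij})$ is symmetric and its rows sum to zero. When $\beta$ divides $n$, its diagonal is zero.

### 2.2 The rate of convergence

Put

$$
D=\max_{k,l}\|\mu^{(k)}-\mu^{(l)}\|,\qquad
\nu_n=\max_iE\|\epsilon_i\|^4,\qquad
\omega_n=\frac{n+s^2}{n^2\beta}.
$$

**Assumption 2.1.** $K$ and $D$ are bounded, $\max_i\|\Sigma_i\|_F=O(\sqrt p)$, and $\max_k|n_k/n-c_k|=O(\eta_n)$.

**Assumption 2.2.** $\nu_n\omega_n=O(\eta_n^2)$.

**Assumption 2.3.** $\lambda_q$ is bounded away from zero.

Since $p\beta\omega_n\le\eta_n^2$, Assumption 2.2 follows from $\nu_n=O(p\beta_n)$. The two are equivalent when $\beta_n=O(\sqrt n)$.

**Theorem 2.1.** *In model (2.1), let Assumptions 2.1 and 2.2 hold.*

*(a) We have $E\|\Delta_n-\Delta\|_F^2=O(\eta_n^2)$, and hence*

$$
\|\Delta_n-\Delta\|_F=O_p\left(\sqrt{\frac pn}+\frac{\sqrt p\,\beta_n}{n}\right).
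$$

*(b) If Assumption 2.3 also holds, then, with $R$ ranging over the $q\times q$ orthogonal matrices,*

$$
\min_R\|B_n-BR\|_F=O_p\left(\sqrt{\frac pn}+\frac{\sqrt p\,\beta_n}{n}\right).
$$

*If moreover $g=\min_{j\le q}(\lambda_j-\lambda_{j+1})$ is bounded away from zero and signs are chosen so that $v_j^\top\hat v_j\ge0$, then $\|B_n-B\|_F=O_p(\eta_n)$.*

**Remark 2.1.** The covariance condition in Assumption 2.1 holds whenever the eigenvalues of the $\Sigma_i$ are bounded. Given Assumption 2.1, each of the following implies Assumption 2.2.

- The coordinates of the errors have bounded fourth moments and $p=O(\beta_n)$, which includes every fixed $p$. In this case $\nu_n=O(p^2)=O(p\beta_n)$.
- We have $\max_iE\|\epsilon_i^{\otimes2}-\Sigma_i\|_F^2=O(p)$, as happens when the matrices $E(\epsilon_i^{\otimes2}-\Sigma_i)^2$ have bounded eigenvalues. In this case $E\|\epsilon_i\|^4=E\|\epsilon_i^{\otimes2}-\Sigma_i\|_F^2+\|\Sigma_i\|_F^2=O(p)$, whatever $p$ and $\beta_n$ are.

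**Remark 2.2.** The condition on $c_k$ is automatic if $c_k=n_k/n$, or if the changes occur at $\lfloor n\theta_k\rfloor$ for fixed fractions $\theta_k$. It cannot simply be omitted. For one change of fixed size with limit $c_1\ne1/2$, the two versions of $\Delta$ differ by the exact order $|n_1/n-c_1|$.

The alignment in (b) is needed because eigenvectors are defined only up to sign, or up to rotation when eigenvalues coincide. If $D\to\infty$, part (b) can be applied to the data $X_i/D$, which have the same $B_n$ and $B$. Assumption 2.3 then concerns $\lambda_q/D^2$.

## 3. The role of the fourth-moment condition

The results of this section are not used in proving Theorem 2.1. The first shows that Assumption 2.2 is exactly what the matrix rate requires in the Gaussian case.

**Theorem 3.1.** *In model (2.1), let Assumption 2.1 hold and let $2\le\beta_n\le n/2$. Suppose that the errors are Gaussian and that $\max_i\operatorname{tr}\Sigma_i=O(t_n)$, where $t_n=\min_i\operatorname{tr}\Sigma_i>0$. Then*

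$$
P\left(\|\Delta_n-\Delta\|_F^2\ge t_n^2\omega_n/4\right)\ge1/324. \tag{3.1}
$$

*Moreover, $\|\Delta_n-\Delta\|_F=O_p(\eta_n)$ if and only if Assumption 2.2 holds.*

**Remark 3.1.** Take $N(0,I_p)$ errors, one change of unit size at $\lfloor n/2\rfloor$, and the block length $\beta_n=\lfloor\sqrt n\rfloor$ recommended by Zhu et al. [2025]. The matrix rate then holds exactly when $p=O(\sqrt n)$. For $p=\lfloor n^{4/5}\rfloor$, (3.1) shows that $\|\Delta_n-\Delta\|_F$ is not even bounded in probability, although $\eta_n\to0$. Thus either the original assumptions exclude this example, or the first assertion of the original theorem needs a further restriction.

The eigenvectors depend only on the operator norm of the error, so they escape this obstruction.

**Theorem 3.2.** *In model (2.1), let Assumptions 2.1 and 2.3 hold. Suppose that, for a constant $\sigma$,*

$$
E\exp(u^\top\epsilon_i)\le\exp(\sigma^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^p\text{ and all }i.
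$$

*Then Theorem 2.1(b) holds without Assumption 2.2. In particular, the subspace is estimated consistently whenever $p=o(n)$ and $\beta_n=O(\sqrt n)$.*

## 4. Conclusion

Under Assumptions 2.1–2.3, both rates of Zhu et al. [2025] follow from three bounds on the weights (2.4). Subtracting first is essential. For standard normal errors, the calculation in Section S2 applied to $M_n$ alone gives $E\|M_n-EM_n\|_F^2\ge4p^2/n$. Separate mean square bounds for the two matrices in (2.2) therefore cannot yield the rate $\sqrt{p/n}$ when $p$ diverges.

For standard normal errors with $\beta_n\le n/2$, and under Assumptions 2.1 and 2.3, both assertions are now settled. The eigenvector rate always holds, and the matrix rate holds precisely in the cases covered by Theorem 2.1. We have not determined the weakest tail condition for the eigenvector rate.

## Supplementary material

### S1. Proof of Theorem 2.1

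**Step 1: the weights.** We claim that

$$
\max_i\sum_{j\ne i}|a_{ij}|\le\frac6n,\qquad
\sum_i|a_{ii}|\le\frac{4s}n,\qquad
\|A\|_F^2\le48\,\omega_n. \tag{S.1}
$$

Note that $rb_m\ge r\beta>n/2$. By (2.4), the first sum is at most $2/(rb_m)+2/n\le6/n$. The diagonal entries equal $-2s/(nr\beta)$ on the first $(r-1)\beta$ indices and $2(r-1)s/(nrb_r)$ on the last $b_r$, which gives the second bound.

These formulas also give $|a_{ii}|\le2s/(n\beta)$. Each off-diagonal entry is a difference of two numbers in $[0,8/(n\beta)]$. Hence

$$
\|A\|_F^2\le\frac{2s}{n\beta}\cdot\frac{4s}n+\frac8{n\beta}\cdot6\le48\,\omega_n.
$$

**Step 2: the mean.** By (2.3) and independence,

$$
E\Delta_n=\sum_{i,j}a_{ij}\mu_i\mu_j^\top+\sum_ia_{ii}\Sigma_i.
$$

The second sum has Frobenius norm $O(\sqrt p\,\beta/n)$ by (S.1). The first sum is the estimator (2.2) evaluated at the noiseless data $\mu_1,\dots,\mu_n$. Its Mahalanobis part is

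$$
\sum_{k\ne l}\frac{n_kn_l}{n(n-1)}(\mu^{(k)}-\mu^{(l)})^{\otimes2},
$$

which is within $O(\eta_n)$ of $\Delta$ by Assumption 2.1. In its pooled part, a block with constant mean contributes zero. There are at most $K$ other blocks, and each contributes a matrix of Frobenius norm at most $D^2/r\le2D^2\beta/n$. Therefore

$$
\|E\Delta_n-\Delta\|_F=O(\eta_n). \tag{S.2}
$$

**Step 3: the variance.** Put $h_i=\sum_ja_{ij}\mu_j$. The rows of $A$ sum to zero, so $h_i=\sum_{j\ne i}a_{ij}(\mu_j-\mu_i)$ and $\|h_i\|\le6D/n$. Substituting $X_i=\mu_i+\epsilon_i$ into (2.3) gives

$$
\Delta_n-E\Delta_n=L+Q,\qquad
L=\sum_i(h_i\epsilon_i^\top+\epsilon_ih_i^\top),\qquad
Q=\sum_{i\le j}a_{ij}W_{ij}, \tag{S.3}
$$

where $W_{ii}=\epsilon_i\epsilon_i^\top-\Sigma_i$, and $W_{ij}=\epsilon_i\epsilon_j^\top+\epsilon_j\epsilon_i^\top$ for $i<j$.

Within each of these two sums, distinct terms are orthogonal for the inner product $E\operatorname{tr}(Y^\top Z)$. Indeed, some error vector occurs in only one of the two terms, and integrating over it first gives zero.

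Since $\|xy^\top\|_F=\|x\|\|y\|$, we have $E\|W_{ij}\|_F^2\le4\nu_n$. Also $E\|\epsilon_i\|^2=\operatorname{tr}\Sigma_i\le\sqrt p\,\|\Sigma_i\|_F=O(p)$, uniformly in $i$. Thus

$$
E\|L\|_F^2\le4\sum_i\|h_i\|^2\operatorname{tr}\Sigma_i=O(p/n),\qquad
E\|Q\|_F^2\le4\nu_n\|A\|_F^2=O(\nu_n\omega_n).
$$

Together with (S.2), this yields $E\|\Delta_n-\Delta\|_F^2=O(\eta_n^2+\nu_n\omega_n)$. Part (a) now follows from Assumption 2.2.

**Step 4: the eigenvectors.** Let $\delta=\|\Delta_n-\Delta\|_{op}$. Weyl's inequality states that $|\hat\lambda_j-\lambda_j|\le\delta$. So, for $j\le q$,

$$
\|(\Delta-\lambda_jI_p)\hat v_j\|
=\|(\hat\lambda_j-\lambda_j)\hat v_j-(\Delta_n-\Delta)\hat v_j\|\le2\delta. \tag{S.4}
$$

The projection $\Pi=I_p-BB^\top$ satisfies $\Pi\Delta=0$, so (S.4) gives $\lambda_j\|\Pi\hat v_j\|\le2\delta$. Take a singular value decomposition $B^\top B_n=U\operatorname{diag}(d_j)V^\top$, where $0\le d_j\le1$, and set $R=UV^\top$. Then

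$$
\|B_n-BR\|_F^2=2\sum_j(1-d_j)\le2\sum_j(1-d_j^2)=2\|\Pi B_n\|_F^2\le\frac{8q\delta^2}{\lambda_q^2}. \tag{S.5}
$$

If $g>0$, expanding $\hat v_j$ in an eigenbasis of $\Delta$ turns (S.4) into $g^2\{1-(v_j^\top\hat v_j)^2\}\le4\delta^2$. When $v_j^\top\hat v_j\ge0$ for all $j$, it follows that

$$
\|B_n-B\|_F^2=2\sum_j(1-v_j^\top\hat v_j)\le\frac{8q\delta^2}{g^2}. \tag{S.6}
$$

Since $q\le K$ and $\delta\le\|\Delta_n-\Delta\|_F$, part (b) follows from part (a). ∎

### S2. Proof of Theorem 3.1

We first bound $\|A\|_F$ from below. Here $r\ge2$, so $n(n-1)\ge2r\beta(\beta-1)$. Within each of the first $r-1$ blocks, the off-diagonal weights are therefore at least $1/\{r\beta(\beta-1)\}$. In the last block, the diagonal weights are at least $s/(nb_r)$, and $b_r<2\beta$. Hence

$$
\|A\|_F^2\ge\frac{r-1}{r^2\beta(\beta-1)}+\frac{s^2}{n^2b_r}
\ge\frac1{2n\beta}+\frac{s^2}{2n^2\beta}=\frac{\omega_n}2.
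$$

For Gaussian errors, $E\|\epsilon_i\|^4=(\operatorname{tr}\Sigma_i)^2+2\operatorname{tr}(\Sigma_i^2)$. Thus

$$
\begin{aligned}
E\|W_{ii}\|_F^2&=(\operatorname{tr}\Sigma_i)^2+\operatorname{tr}(\Sigma_i^2)\ge t_n^2,\\
E\|W_{ij}\|_F^2&=2\operatorname{tr}\Sigma_i\operatorname{tr}\Sigma_j+2\operatorname{tr}(\Sigma_i\Sigma_j)\ge2t_n^2\qquad(i<j).
\end{aligned}
$$

In (S.3), $L$ is odd and $Q$ is even in the errors, so they are orthogonal by symmetry. With $T=\|\Delta_n-\Delta\|_F^2$, we obtain

$$
ET\ge E\|Q\|_F^2\ge t_n^2\|A\|_F^2\ge t_n^2\omega_n/2.
$$

Gaussian hypercontractivity [Janson, 1997, Chapter 5] states that a polynomial $f$ of degree at most two in jointly Gaussian variables satisfies $Ef^4\le81(Ef^2)^2$. The variable $T$ is a sum of squares of such polynomials, so the Cauchy–Schwarz inequality gives $ET^2\le81(ET)^2$. By the Paley–Zygmund inequality,

$$
P(T\ge ET/2)\ge\frac{(ET)^2}{4ET^2}\ge\frac1{324},
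$$

which proves (3.1).

If $T=O_p(\eta_n^2)$, then (3.1) forces $t_n^2\omega_n=O(\eta_n^2)$. Since $\nu_n\le3\max_i(\operatorname{tr}\Sigma_i)^2=O(t_n^2)$, Assumption 2.2 follows. The converse is Theorem 2.1(a). ∎

### S3. Proof of Theorem 3.2

If $p>n$, then $\eta_n>1$, while the distances to be bounded are at most $2\sqrt q$. We may therefore assume $p\le n$. None of (S.2), (S.5) and (S.6) uses Assumption 2.2, so it suffices to show that $\|L+Q\|_{op}=O_p(\sqrt{p/n})$.

We use the Hanson–Wright inequality [Rudelson and Vershynin, 2013, Theorem 1.1] in the following form. Suppose that $\xi\in\mathbb R^n$ has independent centred coordinates with $Ee^{y\xi_i}\le e^{\sigma^2y^2/2}$ for all real $y$. Then there is $c_\sigma>0$, depending only on $\sigma$, such that for all $x>0$,

$$
P\left(|\xi^\top A\xi-E\xi^\top A\xi|>x\right)
\le2\exp\left\{-c_\sigma\min\left(\frac{x^2}{\|A\|_F^2},\frac{x}{\|A\|_{op}}\right)\right\}.
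$$

By (S.1) and the zero row sums, the absolute row sums of the symmetric matrix $A$ are at most $12/n$. Hence $\|A\|_{op}\le12/n$ and $\|A\|_F^2\le144/n$.

Fix a unit vector $u$ and put $\xi_i=u^\top\epsilon_i$. Then $u^\top Qu=\xi^\top A\xi-E\xi^\top A\xi$. Also $u^\top Lu=2\sum_i(u^\top h_i)\xi_i$ is sub-Gaussian with variance proxy at most $144\sigma^2D^2/n$. So there is a constant $c>0$, independent of $n$, $p$ and $u$, such that

$$
P\left(|u^\top(L+Q)u|>x\right)\le4\exp\{-cn\min(x^2,x)\}.
$$

The unit sphere has a $1/4$-net $\mathcal N$ of at most $9^p$ points, and $\|G\|_{op}\le2\max_{u\in\mathcal N}|u^\top Gu|$ for every symmetric $G$ [Vershynin, 2012, Lemmas 5.2 and 5.4]. Take $x=C\sqrt{p/n}$ with $C\ge1$. Since $p\le n$, we have $n\min(x^2,x)\ge Cp$, and a union bound gives

$$
P\left(\|L+Q\|_{op}>2C\sqrt{p/n}\right)\le4\,(9e^{-cC})^p.
$$

The right side tends to zero as $C\to\infty$, uniformly in $p\ge1$. ∎
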